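# Fluctuation bounds for the uniform value of nonexpansive optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compact nonexpansive control problem has a uniform value, both for long horizons (Quincampoix and Renault) and for sufficiently regular evaluations (Li). These theorems admit no rate of convergence, so we ask at how many time scales their conclusion can fail. Fix an initial state, an invariant set of diameter at most one in $\mathbb R^d$ with $d\ge2$, and a 1-Lipschitz cost depending only on the state. If the dynamics are nonexpansive for some norm, the set of all horizons splits into $O(\varepsilon^{-d})$ intervals, on each of which the value varies by at most $\varepsilon$ and one pure control is $\varepsilon$-optimal. For general evaluations and random controls, we bound the number of exceptional scales by a multiple of a packing number of the invariant set. Two constructions limit any improvement. For the maximum norm, the order $\varepsilon^{-d}$ is attained. For the Euclidean norm, the number of fluctuations and the number of controls needed can both have order $\varepsilon^{-(d-1)}$, on an invariant set whose packing number has that same order. The exact Euclidean exponent, between $d-1$ and $d$, is left open.

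## 1. Introduction

Let $U$ be a compact metric space, and call a measurable map $\mathbf u:\mathbb R_+\to U$ a (pure) *control*. The state follows
$$\mathbf y'(t)=f(\mathbf y(t),\mathbf u(t)),\qquad \mathbf y(0)=y_0\in\mathbb R^d. \tag{1.1}$$
The map $f$ is Borel. It is Lipschitz and of linear growth in the state, uniformly in the control. We write $\mathbf y(t,\mathbf u,y_0)$ for the solution. Given a bounded Borel cost $g:\mathbb R^d\to\mathbb R$ and an *evaluation*, that is, a probability measure $\theta$ on $\mathbb R_+$, put
$$\gamma_\theta(y_0,\mathbf u)=\int g(\mathbf y(t,\mathbf u,y_0))\,d\theta(t),\qquad V_\theta(y_0)=\inf_{\mathbf u}\gamma_\theta(y_0,\mathbf u).$$
For a random control, $\gamma_\theta$ is the expected cost. The *Cesàro mean* of horizon $t$ is the uniform law on $[0,t]$, and for it we write $\gamma_t$ and $V_t$. The *Abel mean* of rate $\rho$ has density $\rho e^{-\rho t}$.

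For compact nonexpansive problems, Quincampoix and Renault [11] proved that $V_t$ converges and that one control is nearly optimal for all large $t$. Li, Quincampoix and Renault [7] extended the convergence to general evaluations. Li [6] then obtained one random control that is nearly optimal for all sufficiently regular evaluations. Discrete-time counterparts are in [12, 13, 14, 15]. For stochastic games with a uniform value, Neyman [9] uses compactness to cover the evaluations with nonincreasing weights by finitely many sets, each served by one strategy.

These results are qualitative. Rates are known under additional structure; see for instance [10]. No rate holds for the whole nonexpansive class, because multiplying $f$ by a small constant preserves the assumptions and stretches time.

The mean ergodic theorem also has no rate. There one counts $\varepsilon$-fluctuations instead, and in a Hilbert space their number is $O(\varepsilon^{-2})$ in every dimension [1, 2, 3]. This article studies the corresponding count for control problems, which to our knowledge has not been estimated before. With the normalization of the abstract, the worst-case count has order $\varepsilon^{-d}$ when all norms are allowed. Under the Euclidean assumptions of [6] it lies between $(c/\varepsilon)^{d-1}$ and $(C/\varepsilon)^d$, for absolute constants $c$ and $C$. In particular no dimension-free bound exists.

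Our upper bound for general evaluations is a quantitative form of the compactness arguments of [7, 11, 12, 13]. It concerns widely separated scales. Filling in the remaining horizons by continuity would cost a further factor $\varepsilon^{-1}\log(1/\varepsilon)$, and we remove this factor by an induction on the tolerance. The lower bounds come from problems with many cheap sites, each of which can be used at only one time scale.

Section 2 fixes the definitions. Section 3 states the results, with an illustration and some consequences. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 2. Preliminaries

The regularity of an evaluation is measured as in [7].

**Definition 2.1.** Let $TV_s(\theta)=\sup_Q|\theta(Q)-\theta(Q+s)|$, where $Q$ ranges over the Borel subsets of $\mathbb R_+$. For $\varepsilon\in(0,1]$ and $0<S\le T$, put $\eta=\varepsilon/20$ and
$$\Theta_\varepsilon(S,T)=\Big\{\theta:\ \sup_{0\le s\le S}TV_s(\theta)\le\eta,\quad \theta((T,\infty))\le\eta\Big\}.$$

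These evaluations are regular at scale $S$ and nearly finished by time $T$. They include the Cesàro means with $S/\eta\le t\le T$ and the Abel means with $\log(1/\eta)/T\le\rho\le\eta/S$.

**Definition 2.2.** The problem $\mathcal J=\langle U,f,g\rangle$ is **normalized nonexpansive** for a norm $\|\cdot\|$ on $\mathbb R^d$ if:

1. the system (1.1) has a compact invariant set $Y$ of diameter at most $1$;
2. $g$ is 1-Lipschitz on $Y$;
3. for all $y_1,y_2\in Y$, every control $\mathbf u$ and all $T,\delta>0$, some control $\mathbf v$ satisfies
$$\|\mathbf y(t,\mathbf u,y_1)-\mathbf y(t,\mathbf v,y_2)\|\le\|y_1-y_2\|+\delta,\qquad 0\le t\le T. \tag{2.1}$$

For $r>0$, the **packing number** $P(r)$ is the largest number of points of $Y$ at mutual distances at least $r$.

Comparing volumes gives $P(r)\le(3/r)^d$ for $r\le1$. For $r>1$ we have $P(r)=1$.

**Remark 2.3.** The nonexpansive condition of [6] is
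$$\sup_{a\in U}\inf_{b\in U}\langle y_1-y_2,f(y_1,a)-f(y_2,b)\rangle\le0,\qquad y_1,y_2\in\mathbb R^d. \tag{2.2}$$
It implies (2.1) for the Euclidean norm; see [11, Proposition 3.7] and [6, Remark 2.4]. After a change of units, Definition 2.2 therefore covers every problem of [6] with a Lipschitz cost.

**Definition 2.4.** Fix $y_0\in Y$. The **gap** of a nonempty set $\Theta$ of evaluations, and that of an interval $I\subset(0,\infty)$ of horizons, are
$$\operatorname{gap}(\Theta)=\inf_{\mathbf u\text{ random}}\ \sup_{\theta\in\Theta}\gamma_\theta(y_0,\mathbf u)-\inf_{\theta\in\Theta}V_\theta(y_0),$$
$$\operatorname{gap}(I)=\inf_{\mathbf u\text{ pure}}\ \sup_{t\in I}\gamma_t(y_0,\mathbf u)-\inf_{t\in I}V_t(y_0).$$
The empty set has gap $0$.

A small gap means that the value is nearly constant and that one control is nearly optimal throughout. The theorem of [11] gives $\operatorname{gap}([T,\infty))\to0$. The theorem of [6] makes the gap of the set of sufficiently regular evaluations arbitrarily small. Our proofs use neither theorem.

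## 3. Main results

In the first two theorems, $\mathcal J$ is normalized nonexpansive for some norm, $y_0\in Y$ is fixed, and $\varepsilon\in(0,1]$.

**Theorem 3.1.** *Let $0<S_1\le T_1\le S_2\le\dots\le S_n\le T_n$. If $\operatorname{gap}(\Theta_\varepsilon(S_k,T_k))>\varepsilon$ for every $k$, then*
$$n\le8P(\varepsilon/4)+4\le 8(12/\varepsilon)^d+4.$$

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. If $D\ge2$ and $P(r)\le Kr^{-D}$ for $\varepsilon/2\le r\le1$, then $(0,\infty)$ is a union of at most $CK(2/\varepsilon)^D$ intervals of gap at most $\varepsilon$. In particular, $C(6/\varepsilon)^d$ intervals suffice when $d\ge2$.*

Say that a problem **fluctuates $n$ times by $\varepsilon$** if, for some $y_0\in Y$, there are horizons $t_1<t_1'<\dots<t_n<t_n'$ with
$$V_{t_k'}(y_0)-V_{t_k}(y_0)>\varepsilon\quad(k\le n),\qquad t_k'\le\eta\,t_{k+1}\quad(k<n).$$
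Such a problem satisfies the hypothesis of Theorem 3.1 with $S_k=\eta t_k$ and $T_k=t_k'$. It also needs more than $n$ intervals in Theorem 3.2.

**Theorem 3.3.** *Let $d\ge2$ and $0<\varepsilon\le1/3200$. There is a problem in $\mathbb R^d$, normalized nonexpansive for the Euclidean norm and satisfying (2.2), such that:*

*(a) it fluctuates $n\ge(1600\varepsilon)^{-(d-1)}-1$ times by $\varepsilon$;*

*(b) no control, pure or random, is $\varepsilon$-optimal from $y_0$ at two of the horizons $t_1,\dots,t_n$;*

*(c) $P(r)\le400(2/r)^{d-1}$ for $\varepsilon/4\le r\le1$.*

**Theorem 3.4.** *Let $d\ge2$, and consider the problems in $\mathbb R^d$ that are normalized nonexpansive for the maximum norm.*

*(a) For every $0<\varepsilon\le1/32$, one of them fluctuates $\lfloor1/(32\varepsilon)\rfloor^d$ times by $\varepsilon$.*

*(b) For one of them and one initial state, $t\mapsto V_t(y_0)$ has infinite $p$-variation for every $0<p<d$.*

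Here the $p$-variation is the supremum of $\sum_k|V_{s_{k+1}}(y_0)-V_{s_k}(y_0)|^p$ over increasing sequences $(s_k)$.

**Remark 3.5.** By Theorem 3.3, the dependence on packing numbers has the right order already in the setting of [6]. This holds for Theorem 3.1 when $d\ge2$, and for Theorem 3.2 with $D=d-1$ when $d\ge3$. By Theorem 3.4, the exponent $d$ is optimal among all norms. For the Euclidean norm, our bounds in terms of the ambient dimension differ by a factor of order $1/\varepsilon$, and we have not closed this gap.

### 3.1 Illustration by a toy example

Take $Y=[0,1]$, $y_0=1$, $\varepsilon=1/(2n)$ and $g(y)=\operatorname{dist}(y,2\varepsilon\mathbb Z)$. Consider the uncontrolled equation
$$y'=-\sum_{l=1}^{2n}\alpha_l\,(y-1+l\varepsilon)_+,\qquad\alpha_1\gg\alpha_2\gg\cdots>0.$$
The state lingers near $1-l\varepsilon$ between the time scales $1/\alpha_l$ and $1/\alpha_{l+1}$. So the value alternates between about $\varepsilon$ and about $0$.

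In higher dimension we want to use almost every point of a grid in this way. A site must be out of reach before its turn and unusable afterwards. Nonexpansiveness makes this difficult, since whatever can be done at one site can be imitated near its neighbours.

### 3.2 Implications for other quantitative criteria

Throughout this subsection, problems are normalized nonexpansive, $d\ge2$ and $y_0$ is fixed.

*Variation.* By Theorem 3.2, any increasing sequence of horizons gives $O(\varepsilon^{-d})$ increments of the value larger than $\varepsilon$. Summing over dyadic $\varepsilon$ bounds the $p$-variation for every $p>d$. By Theorem 3.4(b), the critical exponent over all norms is $d$.

*Lists of controls.* Theorem 3.2, applied with $\varepsilon/2$, gives a list of at most $C(12/\varepsilon)^d$ pure controls that contains an $\varepsilon$-optimal one for every horizon. By Theorem 3.3(b), such a list may need $(1600\varepsilon)^{-(d-1)}-1$ members, even if they are random. Thus the one control that suffices for all large horizons must, in general, be replaced by exponentially many in $d$ to cover all horizons.

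*Metastability* (see [1]). Let $F(S)\ge S$ be any function, and iterate $S_{k+1}=F(S_k)$. One of the first $8P(\varepsilon/4)+5$ classes $\Theta_\varepsilon(S_k,F(S_k))$ has gap at most $\varepsilon$. This number does not depend on the speed of the dynamics.

## 4. Proof of Theorems 3.1 and 3.2

### 4.1 Some preliminary results

Adding a constant, we assume $0\le g\le1$ on $Y$. Let $\mathcal X$ be the closure, for locally uniform convergence, of the set of trajectories starting in $Y$. We call its elements *curves*. They are uniformly Lipschitz, so $\mathcal X$ is compact. It is also stable under forward shifts of time. Let $\mathcal X_0$ be the set of curves starting at $y_0$.

**Lemma 4.1.** *(a) For $x\in\mathcal X$, $y\in Y$ and $\delta>0$, some control satisfies $\|\mathbf y(t,\mathbf u,y)-x(t)\|\le\|y-x(0)\|+\delta$ for all $t\ge0$.*

*(b) For $\bar x\in\mathcal X_0$, $x\in\mathcal X$ and $r\ge0$, some $\hat x\in\mathcal X_0$ equals $\bar x$ on $[0,r]$ and satisfies $\|\hat x(r+t)-x(t)\|\le\|\bar x(r)-x(0)\|$ for all $t\ge0$.*

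**Proof.** (a) On $[n,n+1]$, approximate $x$ by a trajectory within $\delta_n$. Follow that trajectory from the current state, using (2.1) with tolerance $\delta_n$. The distance to $x$ grows by at most $3\delta_n$. Choose $\sum3\delta_n\le\delta$.

(b) Use (a) to follow $\bar x$ until time $r$ and $x$ afterwards. Let $\delta\to0$ and take a limit point. Q.E.D.

By (a), pure controls may be replaced by curves of $\mathcal X_0$ in values and gaps. We refer to (b) as *grafting* $x$ at the point $\bar x(r)$.

**Lemma 4.2.** *Let $y_0\in E_0\subset\dots\subset E_n\subset Y$. Suppose each $E_k$, $k\ge1$, contains a path from $y_0$ to a point at distance $\delta_k$ from $E_{k-1}$. Then for every $r>0$,*
$$\sum_{k=1}^n\delta_k\le r\,(n+P(r)-1).$$
*Moreover, any two averages of $g$ along curves of $\mathcal X_0$ differ by at most $2rP(r)$.*

**Proof.** On the $k$-th path, choose points at distances $r,2r,\dots,\lfloor\delta_k/r\rfloor r$ from $E_{k-1}$. All the chosen points, together with $y_0$, are at mutual distances at least $r$. Hence $\sum\lfloor\delta_k/r\rfloor\le P(r)-1$, which gives the first claim. The case $n=1$, $E_0=\{y_0\}$ shows that every curve of $\mathcal X_0$ stays within $rP(r)$ of $y_0$, which gives the second. Q.E.D.

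The next estimate is standard in the theory of general evaluations [7].

**Lemma 4.3.** *For Borel $\varphi:\mathbb R_+\to[0,1]$, we have $\big|\int\varphi(t+s)\,d\theta(t)-\int\varphi\,d\theta\big|\le2TV_s(\theta)$.*

**Proof.** For a Borel set $E$, let $Q=\{t\ge0:t+s\in E\}$. Then $Q+s=E\cap[s,\infty)$. Also $\theta([0,s))=\theta(\mathbb R_+)-\theta(\mathbb R_++s)\le TV_s(\theta)$. So $|\theta(E)-\theta(Q)|\le2TV_s(\theta)$. Integrate over the superlevel sets of $\varphi$. Q.E.D.

### 4.2 Proof of Theorem 3.1

Write $\Theta_k=\Theta_\varepsilon(S_k,T_k)$. This class is nonempty because its gap is positive. Any $\theta\in\Theta_k$ gives mass at most $\eta$ to each interval $[t,t+S_k)$. Hence $1-\eta\le\eta(T_k/S_k+1)$, and $T_k\ge S_k/(2\eta)$. It follows that
$$S_{k+2}\ge T_k/(2\eta). \tag{4.1}$$
Define
$$R_k=\{x(r):x\in\mathcal X_0,\ r\le S_k\},\qquad \ell_k=\min_{x\in\mathcal X_0,\ t\le T_k}\ \frac1{S_k}\int_t^{t+S_k}g(x(s))\,ds.$$
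Averaging Lemma 4.3 over $s\in[0,S_k]$ gives
$$V_\theta(y_0)\ge\ell_k-3\eta,\qquad\theta\in\Theta_k. \tag{4.2}$$

Fix $k\le n-4$, and let $(x,t)$ attain $\ell_{k+2}$. By (4.1), the path $x([0,t+S_{k+2}])$ lies in $R_{k+4}$. Let $\delta_k$ be its largest distance from $R_k$.

Draw $\tau$ uniformly from $[t,t+S_{k+2}]$. For $s\le T_k$, (4.1) gives $\mathbb E\,g(x(\tau+s))\le\ell_{k+2}+2\eta$. Graft $x(\tau+\cdot)$ at a point of $R_k$ nearest to $x(\tau)$. The resulting curve follows $x(\tau+\cdot)$ within $\delta_k$, with a delay of at most $S_k$. By Lemma 4.3 and the bound on $\theta((T_k,\infty))$, its expected cost is at most $\ell_{k+2}+\delta_k+5\eta$ for every $\theta\in\Theta_k$.

Now round $\tau$ to a fine finite grid and apply Lemma 4.1(a). At an extra cost $\eta$, we obtain a finite mixture of controls that does not depend on $\theta$. With (4.2),
$$\varepsilon<\operatorname{gap}(\Theta_k)\le\ell_{k+2}-\ell_k+\delta_k+9\eta.$$
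Put $r=\varepsilon/4$, so that $\varepsilon-9\eta\ge2r$. Sum over $k\le n-4$, and apply Lemma 4.2 along each residue class modulo $4$:
$$2r(n-4)\le4rP(r)+r\big(n-4+4P(r)\big).$$
Thus $n\le8P(r)+4$. Q.E.D.

### 4.3 Proof of Theorem 3.2

Part A defines tame horizons and counts the dyadic blocks that are not tame. Part B counts the intervals of large gap, first inside one block and then at separated scales. This division into short and long ranges is familiar from ergodic theory [2]. Part C combines the counts by induction.

For $x\in\mathcal X_0$, put
$$G_x(t)=\int_0^tg(x(s))\,ds,\qquad v(t)=V_t(y_0),\qquad m(t)=tv(t)=\min_{x\in\mathcal X_0}G_x(t).$$
Fix a minimizer $x_t$ for each $t$. Let $N(\lambda)$ be the supremum of the sizes of families of disjoint compact intervals of gap greater than $\lambda$. Then $N(\lambda)=0$ for $\lambda\ge1$. Note that the gap of an interval is at least the oscillation of $v$ on it.

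We shall use the set of points that can be reached with small regret:
$$E(\lambda,T)=\{x(r):x\in\mathcal X_0,\ r\le T,\ G_x(r)\le m(r)+\lambda T\}.$$
It is compact, contains $y_0$, and increases with $T$.

**Part A.** Call $t$ **$\lambda$-tame** if, with $c=v(t)$,
$$|m(r)-cr|\le\tfrac\lambda4\,t^{1/4}r^{3/4},\qquad0\le r\le2t, \tag{4.3}$$
$$G_{x_t}(t-h)-c(t-h)\le\lambda\,t^{1/4}h^{3/4},\qquad0\le h\le t. \tag{4.4}$$
The left side of (4.4) equals $ch-\int_{t-h}^tg(x_t)$, so it is at most $h$. A *block* $[2^n,2^{n+1}]$, $n\in\mathbb Z$, is $\lambda$-tame if all its points are. Every block is $8$-tame.

**Lemma 4.4.** *Put $\lambda_j=2^{j/4}\lambda/8$. The number of blocks that are not $\lambda$-tame is at most*
$$\sum_{j\ge0}(j+6)\big(N(\lambda_j)+P(\lambda_j)-1\big).$$

**Proof.** Let $t\in[2^n,2^{n+1}]$ fail to be $\lambda$-tame.

Suppose first that (4.3) fails at $r$. Choose $j\ge0$ with $2^{j-1}\le t/r<2^j$. Then $|v(r)-v(t)|>\lambda_j$, so $[2^{n-j},2^{n+2}]$ has gap greater than $\lambda_j$. These intervals are disjoint as $n$ runs through one residue class modulo $j+6$. For each $j$, this case therefore accounts for at most $(j+6)N(\lambda_j)$ blocks.

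Suppose next that (4.3) holds and (4.4) fails. Inequality (4.4) is strict for small $h>0$, so it is an equality for some $h\in(0,t]$. Let $w=\lambda t^{1/4}h^{3/4}$, and choose $j\ge0$ with $2^j\le t/h<2^{j+1}$. Then
$$\int_{t-h}^tg(x_t)=ch-w,\qquad\lambda_jh\le w/8.$$
By (4.3), $G_{x_t}(t-h)-m(t-h)\le2\lambda t\le16\lambda_jt$. Hence the point $y=x_t(t-h)$ lies in $E(\lambda_j,16t)$.

We claim that $y$ is at distance greater than $\lambda_j$ from $E(\lambda_j,h)$. Otherwise, graft $x_t(t-h+\cdot)$ at a nearest point of that set. For some $r\le h$ we obtain
$$m(r+h)\le m(r)+2\lambda_jh+ch-w\le m(r)+ch-\tfrac34w.$$
But (4.3), at $r$ and $r+h$, gives
$$m(r+h)-m(r)-ch\ge-\tfrac14(1+2^{3/4})\,w>-\tfrac34w.$$
This proves the claim.

So $y$ belongs to $E(\lambda_j,2^{n+5})$ and is at distance greater than $\lambda_j$ from $E(\lambda_j,2^{n-j-1})$. As $n$ runs through one residue class modulo $j+6$, these points and $y_0$ are $\lambda_j$-separated. For each $j$, this case accounts for at most $(j+6)(P(\lambda_j)-1)$ blocks. Q.E.D.

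**Part B.** We start with a single block.

**Lemma 4.5.** *If $\lambda\ge\varepsilon$, a $\lambda$-tame block meets at most $40(\lambda/\varepsilon)^{4/3}$ members of any family of disjoint compact intervals of gap greater than $\varepsilon$.*

**Proof.** Cut the block into $L=\lceil(8\lambda/\varepsilon)^{4/3}\rceil$ equal pieces. For $s\le t$ in one piece, (4.4) gives
$$v(s)\le G_{x_t}(s)/s\le v(t)+2\lambda L^{-3/4}\le v(t)+\varepsilon/4. \tag{4.5}$$
If $[s,t]$ lies in a piece, testing its gap with $x_t$ yields
$$\operatorname{gap}([s,t])\le\big(v(t)+\varepsilon/4\big)-\big(v(s)-\varepsilon/4\big).$$
Thus $v$ rises by more than $\varepsilon/2$ across each member of the family contained in the piece. By (4.5), it falls by at most $\varepsilon/4$ across each complementary interval. If the piece contains $k$ members, the total change of $v$ across it is at least $(k-1)\varepsilon/4$.

By (4.3), the change across the block is at most $\lambda$. So at most $L+4\lambda/\varepsilon$ members lie inside pieces. Every other member meeting the block contains one of the $L+1$ endpoints of the pieces. Finally, $2L+1+4\lambda/\varepsilon\le40(\lambda/\varepsilon)^{4/3}$. Q.E.D.

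In the next lemma, the required separation does not depend on $\varepsilon$.

**Lemma 4.6.** *Let $A\ge1$ and $Q=(16A)^2$. Suppose the intervals $I_k=[s_k,t_k]$, $1\le k\le n$, have gap greater than $\varepsilon$, consist of $A\varepsilon$-tame points, and satisfy $s_{k+1}\ge Q^2t_k$. Then $n\le18P(\varepsilon/2)$.*

**Proof.** Put $e=\varepsilon/8$, $\ell_k=\min_{I_k}v$ and $E_k=E(e,s_k/Q)$. Fix $k\le n-2$. Let $\tau\in I_{k+1}$ attain $\ell_{k+1}$, and let $x=x_\tau$. By (4.3) and (4.4),
$$G_x(r)-m(r)\le2A\varepsilon\tau\le eQ\tau,\qquad r\le\tau.$$
Since $Q\tau\le s_{k+2}/Q$, the path $x([0,\tau])$ lies in $E_{k+2}$. Let $\delta_k$ be its largest distance from $E_k$.

As in [5, 12], we select a point of $x$ from which all partial averages are good. Let $\sigma$ maximize $G_x(r)-(\ell_{k+1}+e)r$ over $r\in[0,\tau]$. The maximum is nonnegative, so (4.4) gives
$$\sigma\le8A\,\tau^{1/4}(\tau-\sigma)^{3/4}.$$
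If $\tau-\sigma<t_k$, then $\tau-\sigma<\tau/Q^2$. This would give $1/2\le8AQ^{-3/2}$, which is false. Hence $\tau-\sigma\ge t_k$, and by maximality
$$\int_\sigma^{\sigma+h}g(x)\le(\ell_{k+1}+e)h,\qquad0\le h\le t_k.$$

Graft $x(\sigma+\cdot)$ at a point of $E_k$ nearest to $x(\sigma)$, and put $b=\ell_{k+1}+e+\delta_k$. We obtain a curve $\hat x$ and a time $r\le s_k/Q$ such that, for $t\in I_k$,
$$G_{\hat x}(t)\le m(r)+es_k/Q+b(t-r)\le v(s_k)r+es_k+b(t-r). \tag{4.6}$$
The second inequality uses (4.3) at the horizon $s_k$, together with $2AQ^{-3/4}+Q^{-1}\le1$.

At $t=s_k$, the left side of (4.6) is at least $v(s_k)s_k$. Thus $(v(s_k)-b)(s_k-r)\le es_k$. Since $r\le s_k-r$, also $(v(s_k)-b)r\le es_k$. Substituting in (4.6) gives $G_{\hat x}(t)\le(b+2e)t$ on $I_k$. Therefore
$$8e<\operatorname{gap}(I_k)\le\ell_{k+1}-\ell_k+\delta_k+3e.$$
Sum over $k\le n-2$. Apply Lemma 4.2 with radius $4e$, separately to even and odd $k$:
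$$5e(n-2)\le8eP(4e)+4e\big(n-2+2P(4e)\big).$$
Hence $n\le16P(\varepsilon/2)+2\le18P(\varepsilon/2)$. Q.E.D.

**Part C.** Let $A\ge16$ be a constant to be fixed, and take a finite family of disjoint compact intervals of gap greater than $\varepsilon$.

Consider first the members that meet only $A\varepsilon$-tame blocks. List them from left to right, and keep every $M$-th one, where
$$M=\big\lceil40A^{4/3}(2\log_2Q+2)\big\rceil.$$
An interval $[t,Q^2t]$ is covered by at most $2\log_2Q+2$ blocks. By Lemma 4.5, the members kept are therefore separated as Lemma 4.6 requires. So there are at most $18MP(\varepsilon/2)$ members of this first kind.

Every other member meets a block that is $2^{i+1}A\varepsilon$-tame but not $2^iA\varepsilon$-tame, for some $i\ge0$. Put $\kappa_{ij}=2^{i+j/4}A/8\ge2$. Lemmas 4.4 and 4.5 give
$$N(\varepsilon)\le18MP(\varepsilon/2)+\sum_{i,j\ge0}40(2^{i+1}A)^{4/3}(j+6)\big(N(\kappa_{ij}\varepsilon)+P(\kappa_{ij}\varepsilon)-1\big). \tag{4.7}$$
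The series $\sum_{i,j}40(2^{i+1}A)^{4/3}(j+6)\kappa_{ij}^{-2}$ equals an absolute constant times $A^{-2/3}$. Fix $A$ so that its sum is at most $1/2$. Then $M$ is an absolute constant.

Put $B(\lambda)=K(2/\lambda)^D$. We claim that $N(\lambda)\le40MB(\lambda)$ for all $\lambda\ge\varepsilon$. This is clear for $\lambda\ge1$. Let $\varepsilon\le\lambda<1$, and suppose the claim holds on $[2\lambda,\infty)$. Since $D\ge2$, for $\kappa\ge2$ we have
$$N(\kappa\lambda)+P(\kappa\lambda)-1\le(40M+1)\,\kappa^{-2}B(\lambda).$$
Then (4.7), with $\lambda$ in place of $\varepsilon$, gives $N(\lambda)\le(18M+20M+\tfrac12)B(\lambda)$. The claim follows by downward induction over dyadic ranges of $\lambda$.

It remains to build the cover. Call a compact interval *bad* if its gap exceeds $\varepsilon$. Put $a_0=0$. Let $a_{i+1}\le\infty$ be the largest number such that $(a_i,a_{i+1})$ contains no bad interval. Since $N(\varepsilon)$ is finite, $a_{i+1}>a_i$. If $a_{i+1}$ is finite, then $(a_i,a_{i+2})$ contains a bad interval. So the construction reaches $\infty$ in at most $2N(\varepsilon)+1$ steps.

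Exhaust $(a_i,a_{i+1})$ by compact intervals, and take a limit point in $\mathcal X_0$ of curves that nearly attain their gaps. This shows that $(a_i,a_{i+1})$ has gap at most $\varepsilon$. By continuity in $t$, so does its closure in $(0,\infty)$. As $B(\varepsilon)\ge1$, the theorem holds with $C=80M+1$. Q.E.D.

## 5. Proof of Theorems 3.3 and 3.4

### 5.1 The Euclidean construction

The state is $y=(z,a)$, with a position $z\in\mathbb R^{d-1}$ and a small reserve $a$. A site is cheap only while the reserve is nearly full. Reaching a site too early spends the reserve, and so does staying there too long. A quadratic loss for acting quickly already appears in the examples of [11, 12]. Here each site has its own speed limit.

**Part A. The problem.** Put $H=50\varepsilon$. Let $B\subset\mathbb R^{d-1}$ be the closed ball of radius $1/4$ about $0$, and set
$$Y=B\times[0,H],\qquad y_0=(0,H).$$
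Choose a maximal $4H$-separated set $w_0=0,w_1,\dots,w_n$ in $\frac12B$, ordered by nondecreasing norm. By maximality and volume, $n+1\ge(32H)^{-(d-1)}=(1600\varepsilon)^{-(d-1)}$.

Let $K_k$ be the Voronoi cell of $w_k$ in $B$. It is closed and convex, and it is at distance at least $2H$ from every other $w_j$. Let $\pi_k$ be the projection onto $K_k$, and define on $Y$
$$\nu_k(z)=z-\pi_k(z),\qquad \Phi_k(z,a)=\Big(\nu_k(z),\ \frac{|\nu_k(z)|^2}{2H^2}\,a\Big).$$

We first extend $\Phi_k$ to a Lipschitz monotone map on $\mathbb R^d$. Take two points $(z_i,a_i)\in Y$. Write $\Delta$ for differences and put $c_i=|\nu_k(z_i)|$. The projection inequality gives $\langle\Delta z,\Delta\nu_k\rangle\ge|\Delta\nu_k|^2\ge(c_1-c_2)^2$. Also
$$(a_1-a_2)(c_1^2a_1-c_2^2a_2)=(c_1a_1-c_2a_2)^2-a_1a_2(c_1-c_2)^2.$$
Since $a_1a_2\le H^2$, we get
$$\langle\Delta y,\Delta\Phi_k\rangle\ge\tfrac12|\Delta\nu_k|^2+\frac{(c_1a_1-c_2a_2)^2}{2H^2}\ge\kappa\,|\Delta\Phi_k|^2$$
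for a constant $\kappa>0$. The last step uses
$$c_1^2a_1-c_2^2a_2=c_1(c_1a_1-c_2a_2)+c_2a_2(c_1-c_2).$$
Hence $\mathrm{Id}-2\kappa\Phi_k$ is 1-Lipschitz on $Y$.

Kirszbraun's theorem [4] states that a 1-Lipschitz map from a subset of Euclidean $\mathbb R^d$ to $\mathbb R^d$ has a 1-Lipschitz extension to the whole space. Let $\Psi_k$ be such an extension. As in [8], the map $(\mathrm{Id}-\Psi_k)/(2\kappa)$ is Lipschitz and monotone, and it extends $\Phi_k$. We keep the name $\Phi_k$ for it.

Let $q\in(0,H)$ be small, and put $\alpha_k=q^{2k+1}$ and $\beta_k=q^{2k+2}$. Take $U=\{0,\dots,n\}\times B$ and
$$f\big((z,a),(k,b)\big)=-\Phi_k(z,a)+\big(\alpha_k(b-z),\,-\beta_ka\big).$$
Every field $-f(\cdot,u)$ is monotone. So (2.1) and (2.2) hold, with the same control on both sides. On $Y$, the position moves towards points of $B$ and the reserve decays proportionally, so $Y$ is invariant. Its diameter is at most $1$.

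The sites are $p_k=(w_k,H)$ for $1\le k\le n$. With $\sigma=H/10=5\varepsilon$, put
$$\rho_k(y)=(\sigma-|y-p_k|)_+,\qquad g=-\sum_{k=1}^n\rho_k.$$
The supports are disjoint, so $g$ is 1-Lipschitz.

To prove (c), cut $[0,H]$ into $400$ intervals of length $\varepsilon/8\le r/2$. In each corresponding slice of $Y$, an $r$-separated set projects injectively to an $r/2$-separated subset of $B$. Such a subset has at most $(1+1/r)^{d-1}\le(2/r)^{d-1}$ points.

**Part B. Three estimates.** Put $t_k=1/(10\beta_k)$ and $t_k'=q^{-1/2}t_k$. Below, $o(1)$ refers to $q\to0$ and is uniform in the control.

*Site $k$ is useful at horizon $t_k$.* The segment $[0,w_k]$ meets only cells of index at most $k$. Indeed, if $sw_k\in K_i$ with $0<s\le1$, then $|w_i-sw_k|\le(1-s)|w_k|$. This forces $|w_i|<|w_k|$ or $i=k$.

Use $b=2w_k$ and, at each moment, the index $i$ of the cell being crossed. Then $\nu_i(z)=0$, and $z$ moves along the segment. It reaches $w_k$ when $\int\alpha_i\,dt=\log2$, hence before time $1/\alpha_k=10qt_k$. Since $\beta_i=q\alpha_i$, the reserve is then $2^{-q}H$. Now use the control $(k,w_k)$. From then on,
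$$\rho_k(y(t))\ge\sigma-H(q+\beta_kt)=\sigma(1-t/t_k)-Hq.$$
Therefore
$$V_{t_k}(y_0)\le-\sigma/2+o(1). \tag{5.1}$$

*No site can be used early.* Fix $j\ge1$ and any control. Consider a time at which $|z-w_j|<H$ and the index in use is $i$. If $i=j$, then $\nu_j(z)=0$ and $|z'|\le\alpha_j$. If $i\ne j$, then $|\nu_i(z)|\ge H$, so $|z'|\le2|\nu_i(z)|$ and
$$-\frac{a'}a\ge\frac{|\nu_i(z)|^2}{2H^2}\ge\frac{|z'|}{4H}.$$
Since $a$ never increases, it follows that the function
$$\psi=\Big(1-\frac{|z-w_j|}H\Big)_++4\log\frac aH$$
satisfies $\psi(0)=0$ and $\psi'\le\alpha_j/H$ almost everywhere. Where $\rho_j>0$, we have $\psi\ge0.9+4\log0.9>0.4$. Hence
$$\rho_j(y(t))=0\qquad\text{for }t\le0.4H/\alpha_j. \tag{5.2}$$
For small $q$, no site $j>k$ contributes before time $t_k'$.

*The total use of the sites is bounded.* Where $\rho_j>0$, every control gives $-a'\ge\beta_ja\ge0.9H\beta_j$. For the index $j$ this is the decay term, and for other indices $-a'/a\ge1/2$. Also $\rho_j\le(a-0.9H)_+$. Since the supports are disjoint,
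$$\sum_j\frac1{t_j}\int_0^\infty\rho_j(y(t))\,dt\le\frac{10}{0.9H}\int_0^\infty(a-0.9H)_+(-a')\,dt\le\frac{10}{0.9H}\cdot\frac{\sigma^2}2=\frac59\sigma. \tag{5.3}$$

**Part C. Conclusion.** By (5.2) and (5.3), $V_{t_k'}(y_0)\ge-q^{1/2}\sigma$. With (5.1),
$$V_{t_k'}(y_0)-V_{t_k}(y_0)\ge\tfrac52\varepsilon-o(1).$$
Moreover $t_k'/t_{k+1}=q^{3/2}$. This proves (a) for small $q$.

At horizon $t_k$, later sites contribute nothing. Earlier sites contribute at most $q^2\sigma$ to $-\gamma_{t_k}$, by (5.3). So every pure control, and hence every random control, satisfies
$$\sum_{k=1}^n\big(-\gamma_{t_k}(y_0,\mathbf u)\big)\le\tfrac59\sigma+o(1).$$
All terms are nonnegative. By (5.1), a control that is $\varepsilon$-optimal at two of these horizons would make the sum at least $2(\sigma/2-\sigma/5)-o(1)=\frac35\sigma-o(1)$. This is impossible for small $q$, which proves (b). Q.E.D.

### 5.2 The construction for the maximum norm

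Here no reserve is needed. The controller chooses a vertical line, and a Lipschitz surface then carries the state downwards, passing the sites one at a time. In this subsection $\|\cdot\|$ is the maximum norm.

**Part A. The problem.** Write $y=(z,h)$, and set
$$U=[-\tfrac14,\tfrac14]^{d-1},\qquad Y=U\times[-\tfrac12,\tfrac12],\qquad y_0=(0,\tfrac12).$$
Let $(e_j)$ be a finite or infinite sequence of positive numbers with $\sum e_j\le1/16$. Stack layers of thicknesses $4e_1,4e_2,\dots$ downwards from $h=0$, over the base $[-\frac18,\frac18]^{d-1}$. In layer $j$, place $\lfloor1/(16e_j)\rfloor^{d-1}$ cubes of side $4e_j$ with disjoint interiors.

Number the cubes layer by layer. Let the $k$-th cube have centre $p_k=(w_k,h_k)$ and side $4r_k$. The cost is the 1-Lipschitz function
$$g(y)=-\sup_k\,(r_k-\|y-p_k\|)_+.$$
Define a nonincreasing sequence of 1-Lipschitz functions by $\varphi_0=0$ and
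$$\varphi_{2k-1}(z)=\min\{\varphi_{2k-2}(z),\ h_k+\|z-w_k\|\},$$
$$\varphi_{2k}(z)=\min\{\varphi_{2k-2}(z),\ h_k-2r_k+\|z-w_k\|\}.$$
They take values in $[-\frac14,0]$.

For $i<j$, we have $h_i-2r_i+\|w_j-w_i\|\ge h_j+2r_j$, whether the two cubes share a layer or not. Also $h_j+2r_j\le0$. Consequently $\varphi_{2k-1}(w_k)=h_k$, and $|\varphi_{2k}(w_j)-h_j|\ge2r_j$ for all $j$. The function $h-\varphi_{2k}(z)$ is 2-Lipschitz, so
$$g(z,h)\ge-\tfrac12|h-\varphi_{2k}(z)|,\qquad g(w_k,h)\le-r_k+|h-\varphi_{2k-1}(w_k)|. \tag{5.4}$$

Put $\kappa_{2k-1}=\kappa_{2k}=r_k/40$, $\alpha_1=1/64$ and $\alpha_{l+1}=\kappa_l^2\alpha_l$. With $\omega(h)=(\frac12-h)_+$, the dynamics are
$$z_i'=(u_i-z_i-\omega(h))_+-(z_i-u_i-\omega(h))_+,\qquad h'=-\sum_{l\ge1}\alpha_l\,(h-\varphi_l(z))_+.$$
The sum runs over the indices for which $\varphi_l$ is defined. The field is Lipschitz, $Y$ is invariant, and $z$ is constant while $h\le0$.

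Take two states and the same control. Suppose that one coordinate of their difference equals the norm of that difference. Since $\omega$ and the $\varphi_l$ are 1-Lipschitz, the same coordinate of the difference of velocities is nonpositive. The case of the opposite sign follows by exchanging the states. So the distance between two trajectories with the same control never increases, and (2.1) holds.

**Part B. The values.** Fix $l\ge1$ and any trajectory from $y_0$. Since $-h'\ge\alpha_l(h-\varphi_l(z))_+$ and $h$ falls by at most $1$,
$$\int_0^\infty(h-\varphi_l(z))_+\,dt\le1/\alpha_l.$$
While $h<\varphi_l(z)$, the position is constant and only the terms of index greater than $l$ act. Hence $(\varphi_l(z)-h)_+\le2\alpha_{l+1}t$. At the horizon $\tau_l=(\alpha_l\alpha_{l+1})^{-1/2}$, these two bounds give
$$\frac1{\tau_l}\int_0^{\tau_l}|h-\varphi_l(z)|\,dt\le2\kappa_l. \tag{5.5}$$
By (5.4), $V_{\tau_{2k}}(y_0)\ge-r_k/40$.

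Up to time $2$ we have $\omega(h)\le1/16$, because $|h'|\le1/32$. With $u_i=\pm1/4$, each coordinate $z_i$ can therefore reach any point of $[-\frac18,\frac18]$ by time $2$. The control $u_i=z_i$ then keeps it there. Steer $z$ to $w_k$ in this way. By (5.4), (5.5) and $2/\tau_l\le\kappa_l$,
$$V_{\tau_{2k-1}}(y_0)\le-r_k+2\kappa_{2k-1}+2/\tau_{2k-1}\le-r_k+3r_k/40.$$
We conclude that
$$V_{\tau_{2k}}(y_0)-V_{\tau_{2k-1}}(y_0)>r_k/2. \tag{5.6}$$

**Part C. Conclusion.** For (a), take $\lfloor1/(32\varepsilon)\rfloor$ layers, all with $e_j=2\varepsilon$. There are $\lfloor1/(32\varepsilon)\rfloor^d$ cubes, and each gives an increment greater than $\varepsilon$ by (5.6). The horizons are separated as required, since $\tau_{2k}/\tau_{2k+1}=\kappa_{2k}\kappa_{2k+1}\le\eta$.

For (b), take $e_j=c/(j\log^2(j+1))$ with $c>0$ small. By (5.6), the $p$-variation is at least a positive multiple of $\sum_je_j^{\,p-d+1}$. This series diverges for every $p<d$. Q.E.D.
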